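\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Extreme Gaps in Multiple SLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the largest and smallest gaps between the $N$ curves of multiple SLE$_\kappa$ driven by Dyson Brownian motion with $\beta=8/\kappa$, as $N\to\infty$. The starting points are arbitrary but bounded, and gaps are measured in a fixed compact region of the upper half-plane. For $0<\kappa\le4$, the largest empty disc has radius asymptotic to $\sqrt{\kappa\log N}$ in an explicit local unit of order $1/N$. We find the corresponding constant for every Jordan shape, together with the leading exponential order of the probability of a mesoscopic hole of that shape. For $0<\kappa<4$, the smallest distance between two curves is $N^{-1-16\kappa/((4-\kappa)(12+\kappa))}$, up to a power of $\log N$.
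\end{abstract}

\maketitle

\section{Introduction and main results}

Multiple Schramm--Loewner Evolution (SLE) turns the eigenvalue dynamics of random matrix theory into a system of planar curves. The connection goes back to Cardy \cite{Cardy}. Given $\kappa>0$ and real numbers $x_1\le\dots\le x_N$, consider
\begin{equation}\label{eq:dbm}
d\lambda_i=\sqrt\kappa\,dB_i+\sum_{j\ne i}\frac{4\,dt}{\lambda_i-\lambda_j},\qquad
\partial_tg_t(z)=\sum_{i=1}^N\frac{2}{g_t(z)-\lambda_i(t)},
\end{equation}
with $\lambda_i(0)=x_i$, $g_0(z)=z$ and independent Brownian motions $B_i$. The drivers form a Dyson Brownian motion (DBM) with $\beta=8/\kappa$. For $\kappa\le4$, the points $\gamma_i(t)=\lim_{y\downarrow0}g_t^{-1}(\lambda_i(t)+iy)$, $t>0$, trace $N$ disjoint simple curves that run to infinity in the upper half-plane $\HH$ \cite{KK}. We write $\gamma$ for their union. Replacing $t$ by $t/N$ gives each driver the customary weight $1/N$ and does not change $\gamma$.

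The large $N$ theory of this model has concentrated on the maps $g_t$. Del Monaco and Schlei{\ss}inger \cite{dMS} found their hydrodynamic limit. Hotta and Katori \cite{HK} computed the limiting hull, and asked how the finer structures of random matrix theory lift to multiple SLE. Campbell, Luh and Margarint \cite{CLM} proved a rate of convergence away from the hull for $\beta=1,2$, and fluctuations were studied numerically in \cite{KM}. These results do not resolve individual curves. The curves themselves have been studied for fixed $N$, through passage probabilities and Green's functions \cite{Dub,LV,Zhan}.

The authors of \cite{CLM} propose studying the geometry of the curves through the drivers. They also single out two observables: the smallest gaps between drivers, and the probability that a region contains no driver. For eigenvalues, extreme gaps were determined by Ben Arous and Bourgade \cite{BAB} when $\beta=2$, and large gap probabilities by Valk\'o and Vir\'ag \cite{VV} for all $\beta$. Here we answer these questions, to leading order, for the curves. We know of no earlier result on extreme gaps between the curves as $N\to\infty$.

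Throughout, the starting points may depend on $N$ but lie in a fixed bounded interval, and $G\subset\HH$ is a fixed compact set with nonempty interior. All statements are uniform in the starting points. Put
\[
\ell(z)=\Big(\sum_{i=1}^N\frac1{z-x_i}\Big)^{-1}.
\]
Then $|\ell|\asymp1/N$ on $G$, and $\ell(z)=z/N$ when all curves start at the origin. Heuristically, the curves near $z$ run in the direction of $\ell(z)$ with spacing $\pi|\ell(z)|$.

A \emph{shape} is the closure $A$ of a bounded Jordan domain containing $0$. Let $\Psi(\zeta)=\zeta+b_0+b_1/\zeta+\cdots$ map $\{|\zeta|>c_A\}$ conformally onto $\CC\setminus A$, and define
\[
\cE(A)=c_A^2-\Re b_1>0,\qquad A_{z,r}=z+r\ell(z)A.
\]
The size of the largest gap of shape $A$ is
\[
R_N(A)=\sup\{r: A_{z,r}\subset\HH\setminus\gamma\text{ for some }z\in G\}.
\]

\begin{theorem}\label{thm:large}
Let $0<\kappa\le4$. For every shape $A$,
\[
\frac{R_N(A)}{\sqrt{\log N}}\longrightarrow\sqrt{\frac{\kappa}{\cE(A)}}\qquad\text{in probability as }N\to\infty.
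\]
\end{theorem}

The smallest gap is
\[
\delta_N=\inf\{|z-w|:z\in\gamma_k\cap G,\ w\in\gamma_l,\ k\ne l\}.
\]
It is governed by the four-arm exponent $\alpha=(12-\kappa)(4+\kappa)/(8\kappa)$, which exceeds $2$ exactly when $\kappa<4$.

\begin{theorem}\label{thm:small}
Let $0<\kappa<4$ and
\[
\nu=\frac{\alpha}{\alpha-2}=1+\frac{16\kappa}{(4-\kappa)(12+\kappa)}.
\]
There is a constant $C$ such that $\Prob(\delta_N<tN^{-\nu})\le Ct^{\alpha-2}$ for all large $N$ and all $t\in(0,1]$. Moreover, $\delta_N\le N^{-\nu}(\log N)^C$ with overwhelming probability, that is, with probability $1-O_p(N^{-p})$ for every $p$.
\end{theorem}

\begin{remark}
An ellipse with horizontal and vertical semi-axes $a$ and $b$ has $\cE=b(a+b)/2$. In particular the largest empty disc has radius $(1+o(1))\sqrt{\kappa\log N}$ in units of $|\ell|$. This parallels the largest gap $\sqrt{32\log N}/N$ of the circular unitary ensemble \cite{BAB}.

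The smallest gaps differ from those of eigenvalues. For integer $\beta$, the circular ensemble has smallest gap of order $N^{-(\beta+2)/(\beta+1)}$ \cite{BAB,FW}. At $\beta=4$ this is $N^{-6/5}$, whereas Theorem \ref{thm:small} gives $N^{-15/7}$. We do not obtain limit laws for the fluctuations, and we make no claim about $\kappa>4$ or about $\delta_N$ at $\kappa=4$.
\end{remark}

The constant in Theorem \ref{thm:large} comes from the following hole probability, which is valid on all mesoscopic scales.

\begin{theorem}\label{thm:hole}
Let $0<\kappa\le4$ and let $A$ be a shape. If $r\to\infty$ and $r/N\to0$, then uniformly in $z\in G$,
\[
\log\Prob(\gamma\cap A_{z,r}=\emptyset)=-\Big(\frac{2}{\kappa}\,\cE(A)+o(1)\Big)r^2 .
\]
\end{theorem}

The proofs use the coupling of the curves with a Gaussian free field (GFF) \cite{KK,MS}. A hole forces the field to be nearly flat. The Dirichlet energy needed to flatten it is $2\pi\cE(A)r^2$, where $2\pi\cE(A)$ is the area of $A$ plus its classical virtual mass \cite{SSz}. The difficulty is the converse, since curves do cross flat regions. We show that only boundedly many do, uniformly in $N$. We then condition on every $n$th curve and steer the remaining drivers away. Resampling is used in the spirit of \cite{CH,BPW}. For Theorem \ref{thm:small}, the same bound on the number of curves lets us transfer Zhan's two-curve Green's function \cite{Zhan} to the system of $N$ curves.

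Section 2 describes the complement of a subfamily of curves and contains the argument involving the drivers. Section 3 develops the free field estimates and proves Theorem \ref{thm:hole}. Theorems \ref{thm:large} and \ref{thm:small} are proved in Sections 4 and 5. The Appendix contains a deterministic winding estimate.

\section{The complement of the multiple SLE curves}

From now on $0<\kappa\le4$ and $q=1-\kappa/4\ge0$. Constants $c,C>0$ never depend on $N$ or on the particular starting points.

We may assume $x_1<\dots<x_N$. Indeed, the drivers are distinct at any time $s>0$, and the curves after time $s$ are the images under $g_s^{-1}$ of a multiple SLE started from $\lambda(s)$. For fixed $N$, as $s\downarrow0$, we have $\lambda(s)\to x$ and $g_s\to\mathrm{id}$ locally uniformly. Our estimates are uniform in the starting points and tolerate slight enlargement or shrinking of $A$ and $G$ (see Lemma \ref{lem:energy}), so they pass to the limit.

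We use the Koebe distortion theorem and the Beurling estimate freely. In particular, let $D\subset\HH$ be simply connected, $z\in G\cap D$ and $d=\dist(z,\partial D)$. Then harmonic measure and hyperbolic distance satisfy
\begin{equation}\label{eq:KB}
\operatorname{hm}_D(z,\partial D\cap\RR)\le C\sqrt d,\qquad \operatorname{hyp}_D(z,w)\ge c\log(1+|z-w|/d).
\end{equation}

Let $\mathsf G_D(z,w)\sim-\log|z-w|$ be the Dirichlet Green's function. By a \emph{free field} in $D$ we mean the centered Gaussian distribution with covariance $\frac\kappa4\mathsf G_D$. Let $h$ be a free field in $\HH$ plus the function
\[
\fh_0(z)=\sum_{i=1}^N\arg(z-x_i).
\]
Katori and Koshida \cite[Lemmas 1.6 and 1.7]{KK} identify the curves of \eqref{eq:dbm} with the flow lines of $-2h/\sqrt\kappa$. The following are standard properties of these flow lines; see \cite[Section 3]{KK}, \cite{MS}, and \cite{WW} for $\kappa=4$.

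\begin{proposition}\label{prop:coupling}
The curves can be realized as measurable functions of $h$ so that the following hold.
\begin{enumerate}
\item[(i)] Stop $\gamma_k$ at a stopping time $\tau$. On $\{\tau<\infty\}$, let $g$ map $D=\HH\setminus\gamma_k[0,\tau]$ onto $\HH$ with $g(z)-z\to0$ at infinity. Put $V_k=g(\gamma_k(\tau))$ and $V_i=g(x_i)$ for $i\neq k$. Given the stopped curve, $h$ is a free field in $D$ plus
\[
\fh=\sum_{i}\arg(g-V_i)+q\arg g',
\]
where $\arg g'$ vanishes at infinity.
\item[(ii)] Condition on a deterministic subfamily of complete curves. Then the components $D$ of its complement are independent. If $\psi:D\to\HH$ is conformal and fixes $\infty$, the curves in $D$ are mapped to a multiple SLE started from the images of their starting points. The field in $D$ is a free field plus $\sum_i\arg(\psi-\psi(x_i))+q\arg\psi'$ plus a constant, where the sum is over the curves in $D$.
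\end{enumerate}
\end{proposition}

In particular, each curve is a chordal SLE$_\kappa$ given all the others. Note also that the curves meeting a connected subset of $\HH$ have consecutive labels. An \emph{$n$-skeleton} is the union of the curves whose labels lie in one residue class modulo $n$. Each component of its complement contains fewer than $n$ curves.

Call $z\in\HH$ \emph{$R$-free} if no curve meets the closed hyperbolic ball of radius $R$ about $z$.

\begin{lemma}\label{lem:clear}
Fix $n$, $R$ and $\eps\in(0,\frac12)$. There are $p,\delta>0$ and $J,L<\infty$ with the following property. Consider a multiple SLE with $m\le n$ curves and any real starting points. Call $z$ admissible if $\operatorname{hm}_\HH(z,[x_1,x_m])\le\delta$.
\begin{enumerate}
\item[(a)] An admissible point is $R$-free with probability at least $p$.
\item[(b)] Among any $J$ admissible points with mutual hyperbolic distances at least $L$, some point is $R$-free with probability at least $1-2\eps$.
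\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_i=g_t(z)-\lambda_i(t)$ and $\theta_i=\arg Z_i$, so that $\theta_1\le\dots\le\theta_m$. Define
\[
T_t=\log\frac{|g_t'(z)|\Im z}{\Im g_t(z)},\qquad Y_t=\sum_i\theta_i+q\arg g_t'(z).
\]
The conformal radius at $z$ has decreased by the factor $e^{-T_t}$ at time $t$. Hence there is $\eps_R>0$ such that $z$ is $R$-free whenever $T_\infty\le2\eps_R$. By It\^o's formula,
\[
dY=\sqrt\kappa\sum_i\frac{\sin\theta_i}{|Z_i|}\,dB_i,\qquad
\partial_tT=4\sum_i\frac{\sin^2\theta_i}{|Z_i|^2},\qquad
\partial_t\arg g_t'(z)=2\sum_i\frac{\sin2\theta_i}{|Z_i|^2}.
\]
Thus $Y_t=W(\kappa T_t/4)$ for a Brownian motion $W$ started at $Y_0$.

Suppose $\theta_m(0)\le\delta_0<\pi/(2n)$. Until $\theta_m$ reaches $\pi/2$ we have $Y\ge\sum_i\theta_i>0$, because $q\ge0$. So $Y$ cannot reach $0$ before $\pi/2$. If $W$ reaches $0$ before $\pi/2$ and before time $\kappa\eps_R/4$, it follows that $T_\infty\le\eps_R$. Since $Y_0\le n\delta_0$, for small $\delta_0$ we obtain
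\begin{equation}\label{eq:safe}
\theta_m(0)\le\delta_0\quad\Longrightarrow\quad\Prob(T_\infty\le\eps_R)\ge1-\eps .
\end{equation}
By reflection the same holds when $\theta_1(0)\ge\pi-\delta_0$.

Take $\delta=\delta_0/(2\pi)$. It remains to treat admissible points satisfying neither condition. They have $\delta_0\le\theta_m(0)\le\pi-\delta_0/2$, so they lie in a fixed cone with vertex $x_m$. Let $y=\Im z$ and $t=ay^2$. If $a=a(n,R)$ is small, the differential equations give $|g_t(z)-z|\le y/2$ and $T_t\le\eps_R$ deterministically. For a large constant $b$, the event
\begin{equation}\label{eq:success}
\lambda_m(ay^2)\le x_m-by
\end{equation}
then implies $\theta_m(t)\le\delta_0$. On this event $z$ is $R$-free with conditional probability at least $1-\eps$, by \eqref{eq:safe} and the Markov property.

Let $\xi$ be the top particle at time $1$ of the $m$-particle DBM started at the origin. Its law has support $\RR$. By monotonicity of DBM in its initial condition \cite[Section 4.3]{AGZ}, the increment $\lambda_m(t')-\lambda_m(t)$, given the past at time $t$, is stochastically dominated by $\sqrt{t'-t}\,\xi$. So \eqref{eq:success} has probability bounded below, which proves (a).

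For (b), order the heights as $y_1<\dots<y_J$. Since the points lie in a cone, $\min_j y_j/y_{j-1}\to\infty$ as $L\to\infty$. For fixed $J$, the probability that $\lambda_m(ay_{j-1}^2)>x_m+y_j$ for some $j$ therefore tends to $0$. When this inequality fails at $j$, the event \eqref{eq:success} for the $j$th point has conditional probability at least some $p'>0$, independent of $J$ and of large $L$. Choosing $J$ and then $L$, we see that \eqref{eq:success} occurs for some $j$ with probability at least $1-\eps$. Apply the Markov property at the first such $j$.
\end{proof}

\section{Gaussian Free Field Techniques}

\subsection{Tools}

For $u\in C_c^\infty(\HH)$, let $\Prob_u$ be the law of $h+u$. The curves remain the same functions of the field. By the Cameron--Martin theorem,
\begin{equation}\label{eq:CM}
L_u:=\frac{d\Prob_u}{d\Prob}=\exp\big(\langle h-\fh_0,u\rangle-\tfrac12\sigma_u^2\big),
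\end{equation}
where $\langle f,u\rangle=\frac{2}{\pi\kappa}\int\nabla f\cdot\nabla u$ and $\sigma_u^2=\langle u,u\rangle$. Under $\Prob_u$, the variable $\log L_u$ is Gaussian with mean $\sigma_u^2/2$ and variance $\sigma_u^2$.

The same theorem applies to the conditional law in Proposition \ref{prop:coupling}(i). That statement therefore holds under $\Prob_u$ with $\fh$ replaced by $\fh+u_D$, where $u_D$ is $u$ minus the bounded harmonic extension of $u|_{\partial D}$ to $D$.

For a distribution $f$ on an open subset $O$ of a disc of radius $3$, put
\[
\|f\|_O=\sup\Big\{|(f,\varphi)|:\varphi\in C_c^\infty(O),\ \int|\nabla\varphi|^2\le1\Big\}.
\]
If $f$ is harmonic and $d=\dist(w,\partial O)$, testing against a radial bump and its derivatives gives
\begin{equation}\label{eq:interior}
|f(w)|\le Cd^{-2}\|f\|_O,\qquad|\nabla f(w)|\le Cd^{-3}\|f\|_O .
\end{equation}
If $f$ is centered Gaussian with covariance $|K(w,w')|\le C(1+|\log|w-w'||)$, then $\E\|f\|_O^2=\frac1{2\pi}\iint K\,\mathsf G_O\le C$. Gaussian concentration then gives
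\begin{equation}\label{eq:tail}
\Prob(\|f\|_O>t)\le Ce^{-ct^2},
\end{equation}
uniformly in $O$.

\begin{lemma}\label{lem:energy}
Let $A$ be a shape and $\eps>0$.
\begin{enumerate}
\item[(a)] There are a shape $A'\subset\operatorname{int}A$ with $\cE(A')\ge\cE(A)-\eps$ and a finite signed measure $\rho$ on $\partial A'$ of total mass zero such that
\[
\int\Im w\,d\rho=2\pi\cE(A'),\qquad\iint\log\frac1{|w-w'|}\,d\rho\,d\rho=4\pi^2\cE(A').
\]
\item[(b)] There is $v\in C_c^\infty(\CC)$ such that $v-\Im w$ is constant near $A$ and $\int|\nabla v|^2\le2\pi(\cE(A)+\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\partial A$ is analytic. Set $v=\Im(w-b_0)$ on $A$, and
\[
v=\Im(w-b_0-\zeta-c_A^2/\zeta)\quad\text{at }w=\Psi(\zeta).
\]
Then $v$ is Lipschitz and harmonic off $\partial A$, and $v=\Im((b_1-c_A^2)/w)+O(|w|^{-2})$ at infinity. So $\rho=-\Delta v$ has mass zero and
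\[
v(w)=\frac1{2\pi}\int\log\frac1{|w-w'|}\,d\rho(w').
\]
Comparing expansions at infinity gives $\int w\,d\rho=2\pi i(c_A^2-b_1)$. Hence
\[
\int|\nabla v|^2=\int v\,d\rho=\int\Im w\,d\rho=2\pi\cE(A).
\]
This gives both identities in (a), and shows that $2\pi\cE(A)$ is at least the area of $A$.

For general $A$, exhaust its interior by analytic shapes $A'$. Carath\'eodory's kernel theorem for the exterior domains gives $\cE(A')\to\cE(A)$, which proves (a). For (b), use the function above for the shape bounded by $\Psi(\{|\zeta|=c'\})$, with $c'$ slightly larger than $c_A$. Mollify it radially and cut it off at a large radius.
\end{proof}

\subsection{The number of curves meeting a disc}

The next estimate is used in all three theorems. Its constants do not depend on $N$, on the scale, or on the size of the shift outside the disc.

\begin{proposition}\label{prop:count}
Let $\Im z\ge4s$, and let $u\in C_c^\infty(\HH)$ be harmonic in $U=B(z,3s)$. Let $\omega$ be the oscillation of $\fh_0+u$ on $U$, and let $\mathcal N$ be the number of curves meeting $\overline{B(z,s)}$. Then for $t\geq0$,
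\[
\E_u\mathcal N\le C(1+\omega),\qquad\Prob_u\big(\mathcal N>C(1+\omega+t)\big)\le C(1+\omega)e^{-ct^2},
\]
where $c,C$ depend only on $\kappa$.
\end{proposition}

\begin{proof}
Scale so that $s=1$ and work under $\Prob_u$. Let $X$ be the average of $h$ against a fixed bump of mass one in $U$. On $U\times U$, the function $\mathsf G_\HH(w,w')+\log|w-w'|$ has bounded oscillation. Therefore $\|h-X\|_U\le C\omega+Z$, where $Z$ has the tail \eqref{eq:tail}.

Stop $\gamma_k$ when it first hits $\overline{B(z,1)}$, at a point $p$. Call the stopped curve $\eta$, and let $D=\HH\setminus\eta$ and $O=U\setminus\eta$. Then $h=\fh+u_D+\tilde h$ in $D$, where $\tilde h$ is conditionally a free field. Since $\partial D$ meets $U$, Koebe's theorem gives $\mathsf G_D(w,w')\le C+|\log|w-w'||$ on $O\times O$. So $Z_k=\|\tilde h\|_O$ has the tail \eqref{eq:tail} conditionally on $\eta$. With $\Theta=1+\omega+Z+Z_k$, we have
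\begin{equation}\label{eq:norm}
\|\fh+u_D-X\|_O\le C\Theta .
\end{equation}

Consider
\[
H=\sum_{i\ne k}\arg(g-V_i)-\pi(N-k)+u_D .
\]
This function is harmonic in $O$. It extends continuously by zero to $\eta\cap\HH$, because $g$ maps both sides of $\eta$ between $V_{k-1}$ and $V_{k+1}$. The gradients of $\arg(g-V_k)$ and $\arg g'$ are at most $C/\dist(\cdot,\partial D)$. Hence \eqref{eq:interior} and \eqref{eq:norm} yield
\begin{equation}\label{eq:gradH}
|\nabla H(w)|\le C\Theta\dist(w,\partial O)^{-3}.
\end{equation}

We claim that $|H(z)|\le C\Theta$, and prove this by a standard point-selection argument. Let $e(w)=2-|w-p|$, and let $w_0$ maximize $e^3|H|$ on $\overline{B(p,2)}$. Put $e_0=e(w_0)$ and $H_0=|H(w_0)|$. We may assume that both are positive. Then $|H|\le8H_0$ on $B(w_0,e_0/2)$.

Move straight from $w_0$ towards $p$. Stop at the first point $w_1$ at which either the distance travelled is $e_0/4$, or the distance to $\eta$ is at most $\delta e_0$. In the first case, maximality gives $|H(w_1)|\le(4/5)^3H_0$. In the second case, the Beurling estimate in $B(w_1,e_0/4)$ gives $|H(w_1)|\le C\sqrt\delta H_0\le H_0/2$, for a small absolute constant $\delta$. In both cases $|H|$ drops by a fixed fraction along a segment at distance at least $\delta e_0$ from $\partial O$. By \eqref{eq:gradH}, $H_0\le C\Theta e_0^{-2}$. Since $e(z)=1$, we get $|H(z)|\le e_0^3H_0\le C\Theta$, as claimed.

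Applying \eqref{eq:interior} and \eqref{eq:norm} at $z$ now gives
\[
|\pi(N-k)+q\arg g'(z)-X|\le C\Theta .
\]
By Lemma \ref{lem:wind}, the values of $\arg g'(z)$ for different $k$ differ by at most $8\pi$. So there is a single random number $X'$ such that every label $k$ counted by $\mathcal N$ satisfies $|k-X'|\le C(1+\omega+Z+Z_k)$. Let $\mathcal N_t$ count those labels with $Z_k>t$. Then
\[
\mathcal N\le C(1+\omega+Z+t)+\mathcal N_t,\qquad\E_u\mathcal N_t\le Ce^{-ct^2}\,\E_u\mathcal N .
\]
Taking $t$ to be a large constant and using $\mathcal N\le N<\infty$ proves the first assertion. The second follows by bounding $\Prob_u(Z>t)+\Prob_u(\mathcal N_t\ge1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hole}}

In this subsection $r\to\infty$, $r/N\to0$ and $z\in G$. We use the coordinate $w$ for the point $z+r\ell(z)w$. Taylor expansion gives
\begin{equation}\label{eq:taylor}
\fh_0=\fh_0(z)+r\Im w+f(w),\qquad|f|+|\nabla f|=O(r^2/N)=o(r),
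\end{equation}
locally uniformly in $w$. The upper bound in the theorem is the case $n=1$ of the next lemma.

\begin{lemma}\label{lem:upper}
For fixed $n$, every $n$-skeleton $S$ satisfies
\[
\Prob(S\cap A_{z,r}=\emptyset)\le\exp\Big(-\Big(\frac2\kappa\cE(A)-o(1)\Big)r^2\Big).
\]
\end{lemma}

\begin{proof}
Take $A'$ and $\rho$ from Lemma \ref{lem:energy}(a). By \eqref{eq:taylor}, the Gaussian variable $(h,\rho)$ has mean $(2\pi\cE(A')+o(1))r$. Since $\rho$ has mass zero, its variance is $\kappa\pi^2\cE(A')+o(1)$.

If $S$ misses $A_{z,r}$, this set lies in one component of $\HH\setminus S$. By Proposition \ref{prop:coupling}(ii) and distortion, the conditional mean of $h$ then has oscillation at most $C(n,A,A')$ on $A'_{z,r}$. So $(h,\rho)\le C$ with conditional probability at least $1/2$. The probability in the lemma is thus at most $2\Prob((h,\rho)\le C)$. Apply the Gaussian tail bound and let $\eps\to0$.
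\end{proof}

\begin{lemma}\label{lem:flat}
Given $A$ and $\eps>0$, there are a bounded connected open set $U\supset A$, a constant $C$, and functions $u=u_{z,r}$ supported in $B(z,Cr/N)$ with the following properties. We have $\frac12\sigma_u^2\le\frac2\kappa(\cE(A)+\eps+o(1))r^2$, and the $\Prob_u$-expected number of curves meeting $U_{z,r}$ is at most $C$.
\end{lemma}

\begin{proof}
Take $v$ from Lemma \ref{lem:energy}(b) and a fixed smooth cutoff $\varphi$ equal to $1$ near $A$. Set $u=-rv-\varphi f$, with $f$ from \eqref{eq:taylor}. The bound on $\sigma_u$ follows from conformal invariance of the Dirichlet energy. Also, $\fh_0+u$ is constant on a fixed neighbourhood $U'$ of $A$. Choose $U$ with $\overline U\subset U'$, and cover it by finitely many discs whose triples lie in $U'$. Apply Proposition \ref{prop:count} with $\omega=0$ to each disc.
\end{proof}

For the lower bound, fix $n\ge2C$, with $C$ from Lemma \ref{lem:flat}. Averaging over residue classes gives an $n$-skeleton $S$ for which $E=\{S\cap U_{z,r}=\emptyset\}$ has $\Prob_u(E)\ge1/2$. Since $\Prob_u(\log L_u\le\sigma_u^2/2+\sigma_u)>3/4$, we obtain
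\[
\Prob(E)\ge\tfrac14e^{-\sigma_u^2/2-\sigma_u}.
\]
By Lemma \ref{lem:upper} for a disc, $\Prob(\dist(z,S)>C'r/N)$ is negligible in comparison when $C'$ is a large constant.

On $E\cap\{\dist(z,S)\le C'r/N\}$, map the component of $z$ to $\HH$ as in Proposition \ref{prop:coupling}(ii). The image of $z$ is admissible by \eqref{eq:KB}. The image of $A_{z,r}$ lies within hyperbolic distance $R$ of it, where $R$ is the hyperbolic diameter of $A$ in $U$. By Lemma \ref{lem:clear}(a), all remaining curves miss $A_{z,r}$ with conditional probability at least $p$. Letting $\eps\to0$ completes the proof of Theorem \ref{thm:hole}.\qed

\section{Proof of Theorem \ref{thm:large}}

Let $r_N=\sqrt{\kappa\log N/\cE(A)}$ and fix $\eps\in(0,\frac12)$.

For the upper bound, take a $1/N$-net of $G$ with $O(N^2)$ points. The shape $A$ contains a disc about $0$. So Lemma \ref{lem:upper} and a union bound give $R_N(A)\le C\sqrt{\log N}$ with probability tending to one. Choose a shape $A'\subset\operatorname{int}A$ with $(1+\eps)^2\cE(A')>\cE(A)$.

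If $(1+\eps)r_N\le r\le C\sqrt{\log N}$ and $N$ is large, every $A_{z,r}$ contains $A'_{z',\lfloor r\rfloor}$ for a net point $z'$. The probability that $\gamma$ misses one of the latter sets is at most
\[
N^{2-2(1+\eps)^2\cE(A')/\cE(A)+o(1)}\longrightarrow0 .
\]

For the lower bound, let $r=(1-\eps)r_N$. Lemma \ref{lem:flat} provides $U$ and shifts with $\sigma_u^2/2\le(2-a)\log N$, for some $a\in(0,1)$. Choose $z_1,\dots,z_K\in G$ with mutual distances at least $N^{-1+a/8}$ and $K\asymp N^{2-a/4}$. The shifts $u_j=u_{z_j,r}$ have disjoint supports, so the densities $L_j=L_{u_j}$ are independent under $\Prob$.

Put $F_j=\{L_j\le N^{2-a/2}\}$. Then $\Prob_{u_j}(F_j)\to1$ uniformly in $j$. The sum $\sum_jL_j\mathbf 1_{F_j}$ therefore has mean $(1-o(1))K$. Its variance is at most $KN^{2-a/2}=o(K^2)$.

Fix a large $n$. Averaging over residue classes, we find an $n$-skeleton $S$ such that the events $E_j=\{S\cap U_{z_j,r}=\emptyset\}$ satisfy
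\[
\E\sum_jL_j\mathbf 1_{E_j^c}=\sum_j\Prob_{u_j}(E_j^c)\le CK/n,
\]
with $C$ independent of $n$. By the Chebyshev and Markov inequalities, with probability at least $1-C/n-o(1)$ we have $\sum_jL_j\mathbf 1_{E_j\cap F_j}\ge K/2$. In that case at least $cN^{a/4}$ of the events $E_j$ occur. Call the corresponding points $z_j$ candidates. They are determined by $S$.

By Lemma \ref{lem:upper}, with overwhelming probability $\dist(z_j,S)\le N^{-1}\log N$ for every $j$. Then \eqref{eq:KB} shows that all candidates are admissible in their components. It also shows that hyperbolic distances between candidates in the same component tend to infinity.

Condition on $S$, and apply Lemma \ref{lem:clear} with $R$ equal to the hyperbolic diameter of $A$ in $U$ and with an error parameter $\eps'$. For any fixed $J'$ and large $N$, either one component contains $J$ candidates, or $J'$ different components each contain one. The components are independent. So the conditional probability that every $A_{z_j,r}$ is hit is at most $\max\{2\eps',(1-p)^{J'}\}$. Letting $J'\to\infty$, then $\eps'\to0$, then $n\to\infty$ gives $\Prob(R_N(A)\ge r)\to1$.\qed

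\section{Proof of Theorem \ref{thm:small}}

In this section $\kappa<4$, so that $\alpha>2$ and $s:=8/\kappa-1>1$.

\subsection{Estimates for one and two curves}

We use three published estimates.

\smallskip
\noindent\textbf{(E1)} \cite[Theorem 1.10 and Proposition 2.6]{KS}. Consider chordal SLE$_\kappa$ in a simply connected domain $D$, and an annulus with radii $r<R$ whose inner circle meets $\partial D$. Consider those components of the intersection of $D$ with the annulus that do not separate the endpoints of the curve. The curve crosses the annulus within these components with probability at most $C(r/R)^c$. A component does not separate the endpoints if it stays away from one of the two boundary arcs between them, viewed as arcs of prime ends.

\smallskip
\noindent\textbf{(E2)} \cite[Proposition 4]{Bef}, \cite[Theorem 1.1]{RZ}. Consider SLE$_\kappa$ from $-\infty$ to $+\infty$ in $\RR\times(0,\pi)$. For a dyadic interval $I$ with $|I|\le1/2$, let $Q_I=I\times[|I|,2|I|]$. The curve hits $Q_I$ with probability $\asymp|I|^s$. If $I,J$ are disjoint and $|J|\le|I|$, it hits both boxes with probability at most
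\[
C|I|^s|J|^s\big(1\wedge(|I|+\dist(I,J))\big)^{-s}.
\]
These are the cited one- and two-point bounds, transported by the logarithm.

\smallskip
\noindent\textbf{(E3)} \cite[Theorem 1.1]{Zhan}. Let two disjoint curves in a simply connected domain $D$ join $a_1$ to $b_1$ and $a_2$ to $b_2$, where the four prime ends are distinct. Suppose that each is an SLE$_\kappa$ given the other. Let $d=\dist(z,\partial D)$, and let $f$ map $(D,z)$ conformally onto $(B(0,1),0)$. For $\eps\le cd$, the probability that both curves meet $B(z,\eps)$ is comparable to
\[
(\eps/d)^\alpha\prod_{i}|f(a_i)-f(b_i)|^{s}\prod_{i\ne j}|f(a_i)-f(b_j)|^{4/\kappa},
\]
with constants depending only on $\kappa$.

\smallskip
A \emph{pair} consists of two curves from distinct boundary points to a common endpoint, otherwise disjoint, each an SLE$_\kappa$ given the other. Two neighbouring curves form a pair given all the rest. If each curve of a pair is stopped at a stopping time of its own, the remainders form a pair in the slit domain.

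Map a pair to $\HH$ with target $\infty$, and condition on the parts of the curves after their last exits from a large half-disc. By reversibility of SLE \cite{ZhanRev}, (E3) applies to what remains. Hence every pair satisfies
\begin{equation}\label{eq:pair}
\Prob(\text{both curves meet }B(z,\eps))\le C\big(\eps/\dist(z,\partial D)\big)^\alpha .
\end{equation}
For a pair in $\HH$ from points of $[-\frac1{10},\frac1{10}]$ to $\infty$, the same probability is at least $c\eps^\alpha$ when $z\in B(i,\frac14)$ and $\eps$ is small.

The next proof uses a second moment over boundary intervals, as in work on the boundary proximity of one SLE curve \cite{SZ}.

\begin{lemma}\label{lem:pinch}
Let $(\eta_1,\eta_2)$ be a pair in $\HH$ from $a_1<a_2$ in $[-\frac1{10},\frac1{10}]$ to $\infty$. For small $\eps$, with probability at least $c\eps^{\alpha-2}$, the two curves contain points of $B(i,\frac25)$ within distance $\eps$ of each other.
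\end{lemma}

\begin{proof}
Let $\eps^2Y$ be the area of the set of points of $B(i,\frac14)$ within $\eps$ of both curves. Then $\E Y\ge c\eps^{\alpha-2}$.

Condition on $\eta_2$. Map the component $D$ to its left onto $\RR\times(0,\pi)$ by $\phi$, sending $a_1$ to $-\infty$ and $\infty$ to $+\infty$. The ray $(-\infty,a_1)$ becomes the top line. Mark $I$ if $\phi^{-1}(Q_I)$ contains a point of $B(i,\frac13)$ within $2\eps$ of $\eta_2$. By Beurling, every such point of $D$ has $\Im\phi\le C\sqrt\eps$, so it lies in some box. By Koebe, the preimage of a marked box has diameter at most $C\eps$. Thus $Y$ is at most $C$ times the number of marked boxes hit by $\phi(\eta_1)$.

Let $\mathcal I$ be the family of maximal marked intervals, and $\Lambda=\sum_{I\in\mathcal I}|I|^s$. Since $s>1$, summing (E2) over all dyadic subintervals gives $\E[Y\mid\eta_2]\le C\Lambda$.

We also have $\Lambda\le C$. Brownian excursions from the top line that end in $I$ have mass $c|I|$, and a fixed fraction of them visit $Q_I$. The intervals of $\mathcal I$ are disjoint. By conformal invariance and restriction, $\sum_{\mathcal I}|I|$ is therefore at most a constant times the mass of excursions in $\HH$ that visit $B(i,\frac12)$. This mass is finite.

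Let $Y'$ count the boxes $Q_I$, $I\in\mathcal I$, that are hit. For $I\in\mathcal I$, disjointness gives
\[
\sum_{J\in\mathcal I\setminus\{I\},\,|J|\le|I|}\frac{|J|^s}{(|I|+\dist(I,J))^s}\le C|I|^{s-1}\int_0^\infty\frac{dt}{(|I|+t)^s}\le C .
\]
By (E2), $\E[Y'\mid\eta_2]\ge c\Lambda$ and $\E[Y'^2\mid\eta_2]\le C(\Lambda+\Lambda^2)\le C\Lambda$. Hence
\[
\Prob(Y'>0)\ge c\,\E\Lambda\ge c\,\E Y\ge c\eps^{\alpha-2}.
\]
When $Y'>0$, the curves come within $C\eps$ of each other in $B(i,\frac25)$. Replace $\eps$ by $\eps/C$.
\end{proof}

\begin{lemma}\label{lem:return}
Consider a pair in $\HH$ from points of $(-1,1)$ to $\infty$. Stop both curves when they first reach $\{|w|=L\}$. Given the stopped curves, the probability that either one later enters $B(0,1)$ is at most $CL^{-c}$.
\end{lemma}

\begin{proof}
We may assume $L$ is large. The stopped curves cut $\HH\cap B(0,L)$ into three components $U_0,U_1,U_2$, from left to right.

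Given the whole left curve, the remainder of the right curve is an SLE. The right boundary arc of its domain stays away from $(U_0\cup U_1)\cap B(0,L/2)$. By (E1), it enters $(U_0\cup U_1)\cap B(0,\sqrt L)$ with probability at most $CL^{-c}$. The symmetric bound holds for the left curve and $U_1\cup U_2$.

Now condition on a right curve that does not enter $U_0\cap B(0,\sqrt L)$. The right boundary arc for the remainder of the left curve then stays away from $U_0\cap B(0,\sqrt L/2)$. By (E1) again, that curve enters $U_0\cap B(0,1)$ with probability at most $CL^{-c}$. The remaining case is symmetric.
\end{proof}

\subsection{The lower bound on $\delta_N$}

Fix $z\in G$. Let $d_j$ be $N$ times the distance from $z$ to the $j$th nearest curve, and put $p_j(\eps)=\Prob(d_j<\eps)$. We prove that
\begin{equation}\label{eq:repulsion}
p_2(\eps)\le C\eps^\alpha,\qquad0<\eps\le1 .
\end{equation}

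First condition on all curves except $\gamma_k$ and $\gamma_{k+1}$. Let $\varrho_k$ be the minimum of $1$ and $N$ times the distance from $z$ to the conditioned curves. Let $H_k$ be the event that $\gamma_k$ and $\gamma_{k+1}$ both meet $B(z,\varrho_k/N)$. For $\eps\le\varrho_k$, the conditional probability that both meet $B(z,\eps/N)$ is at most $C(\eps/\varrho_k)^\alpha$ times that of $H_k$. This is trivial if $\eps\ge\varrho_k/2$. Otherwise, stop both curves at distance $\varrho_k/(2N)$ from $z$ and apply \eqref{eq:pair}.

The events $H_k$ are disjoint, and $\varrho_k=d_3\wedge1$ on $H_k$. Summing over $k$ gives
\begin{equation}\label{eq:23}
p_2(\eps)\le p_3(\eps)+C\eps^\alpha\,\E\big[(d_3\wedge1)^{-\alpha};\,d_3\ge\eps\big].
\end{equation}

Next we bound $p_3$ in terms of $p_2$. Let $\eps\le1/2$ and $n=\lceil C\sqrt{\log(1/\eps)}\rceil$, with $C$ large. By Proposition \ref{prop:count} with $u=0$, the probability that at least $n$ curves meet $B(z,1/N)$ is at most $C\eps^{\alpha+1}$. Put $B_l=B(z,\eps^{1-l/n}/N)$ for $0\le l\le n$.

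Suppose that $d_3<\eps$ and that fewer than $n$ curves meet $B_n$. Then for some $l<n$ the same curves meet $B_l$ and $B_{l+1}$. If $k$ is their largest label, then $\gamma_k$ meets $B_l$ and the following event $F_{k,l}$ occurs:
\begin{itemize}
\item $\gamma_{k-1}$ meets $B_l$;
\item $\gamma_{k+1}$, if it exists, misses $B_{l+1}$;
\item two curves other than $\gamma_k$ meet $B_0$.
\end{itemize}
This event does not involve $\gamma_k$. On it, (E1) bounds the conditional probability that $\gamma_k$ meets $B_l$ by $C\eps^{c/n}$. For each $l$, at most two of the events $F_{k,l}$ occur, and each implies $d_2<\eps$. Therefore
\begin{equation}\label{eq:32}
p_3(\eps)\le Cn\eps^{c/n}p_2(\eps)+C\eps^{\alpha+1}.
\end{equation}

Set $a_m=2^{m\alpha}p_2(2^{-m})$. Splitting the expectation in \eqref{eq:23} dyadically and using \eqref{eq:32}, we get
\[
a_m\le C+C\sum_{l=1}^me^{-c\sqrt l}a_l .
\]
For large $m$ the term $l=m$ can be moved to the left side. For bounded $m$ we use $a_m\le2^{m\alpha}$. The coefficients are summable, so the discrete Gr\"onwall inequality proves \eqref{eq:repulsion}.

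A union bound over an $\eps/N$-net of $G$ now gives $\Prob(\delta_N<\eps/N)\le CN^2\eps^{\alpha-2}$. Taking $\eps=tN^{1-\nu}$ proves the first assertion of Theorem \ref{thm:small}.

\subsection{The upper bound on $\delta_N$}

Let $d=N^{-1}\log N$. In a fixed closed disc in the interior of $G$, place $cd^{-2}$ discs of radius $d$ with centres at least $10d$ apart. A disc met by at most five curves is missed by some $6$-skeleton. So by Lemma \ref{lem:upper}, with overwhelming probability, each disc meets both $\gamma_{3j}$ and $\gamma_{3j+3}$ for some $j$.

Condition on the curves whose labels are multiples of $3$, and suppose that this event holds. Map the component between $\gamma_{3j}$ and $\gamma_{3j+3}$ onto $\HH$ by $\psi_j$, fixing $\infty$ and sending $x_{3j+1}$ to $0$. The curve $\psi_j^{-1}(i\RR_+)$ separates $\gamma_{3j}$ from $\gamma_{3j+3}$. Each disc therefore contains a point $\psi_j^{-1}(iy)$ within $2d$ of the boundary of its component.

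By \eqref{eq:KB}, $\psi_j(x_{3j+2})=o(y)$, and points from different discs in the same component are at hyperbolic distance at least $c$. Fix a large constant $b$. We can retain $K\ge cN^2/(\log N)^3$ of the points so that, in each component, consecutive heights satisfy $y_{l+1}\ge N^by_l$. After the last height in a component we append one more, $N^b$ times as large.

Define $\eps$ by $\eps^{\alpha-2}=N^{-2}(\log N)^5$. Consider the pair in one component, in the coordinate $\psi_j$. Let $\mathcal F_l$ be generated by its two curves stopped on $\{|w|=y_l/100\}$. The map removing the stopped curves moves points by at most $3y_l/100$. By Lemma \ref{lem:pinch}, given $\mathcal F_l$, the curves come within $C\eps y_l$ of each other in $B(iy_l,y_l/2)$ with probability at least $c\eps^{\alpha-2}$.

By Lemma \ref{lem:return}, they visit this ball after reaching radius $y_{l+1}/100$ with conditional probability at most $N^{-3}$, if $b$ is large. So with conditional probability at least $c\eps^{\alpha-2}$, the close approach is already visible in $\mathcal F_{l+1}$.

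Iterate in $l$ and use the independence of the components. The probability that all $K$ attempts fail is at most
\[
\exp(-cK\eps^{\alpha-2})\le\exp(-c(\log N)^2).
\]
By Koebe's theorem, a successful attempt gives points of two curves in $G$ at distance at most $C\eps d\le N^{-\nu}(\log N)^C$. This completes the proof of Theorem \ref{thm:small}.\qed

\appendix
\section{Winding}

\begin{lemma}\label{lem:wind}
Let $B=B(z,1)$ with $\overline B\subset\HH$. Let $\eta_1,\eta_2$ be disjoint simple arcs joining $\RR$ to $\partial B$ through $\HH\setminus\overline B$. Let $g_j:\HH\setminus\eta_j\to\HH$ be normalized as in Proposition \ref{prop:coupling}(i). Then $|\arg g_1'(z)-\arg g_2'(z)|\le8\pi$.
\end{lemma}

\begin{proof}
Consider one arc $\eta$, with tip $p$ and map $g$, and put $D=\HH\setminus\eta$. Let $\vartheta$ be the continuous branch of $\arg(w-z)$ on $\RR\cup\eta$ that takes values in $(-\pi,0)$ on $\RR$. Let
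\[
a(w)=\arg\frac{g(w)-g(z)}{w-z}
\]
be the branch on $D$ that vanishes at infinity. Continuity jointly in $(w,z)$ shows that $a(z)=\arg g'(z)$. Follow the boundary from $+\infty$ to $p$. Along it $g$ is real, so $|a(p)+\vartheta(p)|\le\pi$.

The function $F=(g-g(z))/(g-\overline{g(z)})$ maps $D$ onto the unit disc. By J{\o}rgensen's theorem \cite{Jor}, a Euclidean disc contained in $D$ is hyperbolically convex in $D$. Thus $F(B)$ is starlike about $0$. The Marx--Strohh\"acker bound for starlike functions \cite{Pom} gives
\[
\Big|\arg\frac{F(w)}{F'(z)(w-z)}\Big|\le\pi,\qquad w\in B .
\]
Since $g-\overline{g(z)}$ takes values in $\HH$, we get $|a(w)-a(z)|\le2\pi$ on $B$. Letting $w\to p$ yields $|\arg g'(z)+\vartheta(p)|\le3\pi$.

Finally, lift both arcs by $\log(w-z)$, starting on the same copy of $\RR$. They are disjoint, so one lift lies between the other and its translate by $2\pi i$. The values of $\vartheta$ at the two tips therefore differ by at most $2\pi$.
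\end{proof}

\end{document}
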